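# TALE: A Selection Method for Stochastic Problems with Optimal Sample Complexity across Generations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under noisy fitness, a $(\mu+\lambda)$ evolutionary algorithm solves one bandit problem per generation, and consecutive problems share their elites. The LUCIE method of Lecarpentier et al. reuses samples for this reason, but its sample complexity bound gains nothing from the reuse. We determine, up to universal constants, the minimax cost of $G$ generations of $(\epsilon,\delta)$-correct selection, for all $\mu$, $\lambda$ and $G$. In long runs the cost per generation is $\Theta(\lambda\epsilon^{-2}\ln(1/\delta))$. It does not depend on $\mu$, and it beats the optimal cost of an isolated generation by an unbounded factor. Our algorithm, Threshold And Label Elitism (TALE), also has a gap-dependent bound whose leading term involves only the offspring. We further show that LUCIE's own reuse of samples can drive its failure probability to one, and we bound the number of evaluations on noisy OneMax and LeadingOnes.

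**KEYWORDS:** Evolutionary Algorithm, Stochastic Fitness, Amortized Sample Complexity

## 1 INTRODUCTION

An elitist Evolutionary Algorithm (EA) repeatedly keeps the best $\mu$ of $n=\mu+\lambda$ individuals. When fitness is noisy, the evaluations needed for this choice can dominate the cost of a run. Lecarpentier, Templier, Rachelson and Wilson [12] treat the choice as a Multi-Armed Bandit (MAB) problem. Their method, LUCIE, extends LUCB [10] by letting elites keep their samples. Their main theorem bounds the expected cost of generation $g$ by $O((H^g\ln(H^g/\delta))^{1/\gamma})$, where $H^g$ is the gap complexity of the population and $\gamma<0.57$.

Restarting LUCB in each generation already gives exponent one, and later bandit algorithms are nearly optimal for a single generation. These algorithms do not exploit the persistence of the elite. Applied $G$ times, their best worst-case guarantee is
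$$O\big(G(\mu+\lambda)\,\epsilon^{-2}\ln(\min\{\mu,\lambda\}/\delta)\big).$$

We determine how much persistence is worth. The optimal cost of $G$ generations is $\Theta(\Psi/\epsilon^2)$, where
$$\Psi=(\mu+\lambda G)\ln\frac1\delta+\lambda G\ln(1+\kappa)+\min\Big\{\mu+\lambda G,\frac\mu\epsilon\Big\}\ln\min\{\mu,\lambda G\}\tag{1}$$
and $\kappa=\min\{\mu,\lambda,\mu/(\epsilon G)\}$. For $G=1$ this is the classical rate. For $G\ge(\mu/\epsilon)\ln(e\mu)$ it is $\Theta(\lambda G\epsilon^{-2}\ln(1/\delta))$. At fixed $\delta$, the saving over optimal single-generation selection is then of order $\mu$ when $\lambda=1$, and of order $\ln\mu$ when $\lambda\ge\mu$.

Section 2 gives the model and earlier work, and Section 3 describes TALE. Section 4 states the results on correctness, minimax and gap-dependent cost, and the OneMax and LeadingOnes problems. Section 5 concludes.

## 2 BACKGROUND & RELATED WORK

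We first define the selection problem, then review its treatment in the EA and bandit literatures.

### 2.1 Stochastic objective functions

Evaluating individual $i$ returns an independent sample from a distribution on $[0,1]$ with unknown mean $f_i$. An *environment* supplies $\mu$ initial elites, and then $\lambda$ offspring at the start of each generation. It may choose their distributions as any randomized function of the past, which covers all variation operators. A *selection rule* sees only samples. In each generation it evaluates the $n$ present individuals adaptively, stops almost surely, keeps $\mu$ of them and permanently discards the rest. We write $T_G$ for its number of evaluations in generations $1,\dots,G$.

A generation is *correct* if
$$\min_{i\text{ kept}}f_i\ \ge\ \max_{j\text{ discarded}}f_j-\epsilon.\tag{2}$$
A rule is *$(\epsilon,\delta)$-correct* if, for every environment and every $g$, generation $g$ is correct with probability at least $1-\delta$. Throughout, $0<\epsilon\le1/16$, $0<\delta\le1/4$ and $L=\ln(1/\delta)$. Implied constants are universal.

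Let $f_{(1)}\ge\dots\ge f_{(n)}$ be the means in a generation. Condition (2) is what the stopping test of LUCIE certifies when its intervals are valid. It implies the requirement of [12] that every survivor have mean at least $f_{(\mu)}-\epsilon$. That requirement alone is too weak for elitism: with two equal elites and $\lambda=1$, it allows every offspring to be discarded unseen.

The *gap* $\Delta_i$ is $f_i-f_{(\mu+1)}$ for the best $\mu$ individuals and $f_{(\mu)}-f_i$ for the others. The gap complexity of generation $g$ is $H^g=\sum_i\max\{\Delta_i,\epsilon/2\}^{-2}$.

### 2.2 EAs for stochastic problems

**Resampling.** Averaging a fixed number of evaluations lets a noise-free algorithm be simulated, at an overhead logarithmic in its running time [1]. A recent fitness-level analysis of elitist selection with noisy oracles also certifies progress by repeated queries [6].

**Confidence intervals.** At step $t$ of a generation, LUCIE gives an individual with $u$ lifetime samples the radius
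$$\beta(u,t)=\sqrt{\ln(nkt^4u^2/\delta)/(2u)},\qquad k=\pi^6/540.$$
Let $h$ have the smallest lower bound among the $\mu$ empirically best individuals, and let $l$ have the largest upper bound among the rest. LUCIE samples both until the upper bound of $l$ is less than the lower bound of $h$ plus $\epsilon$.

### 2.3 Best arms identification in MAB

**One problem.** For $n\ge2\mu$, the worst-case cost of one selection is $\Theta(n\epsilon^{-2}\ln(\mu/\delta))$ [9, 10]. LUCB has expected cost $O(H^g\ln(H^g/\delta))$ [10]. For exact identification, Simchowitz et al. [13] and Chen, Li and Qiao [5] prove instance-wise bounds, the latter tight up to doubly logarithmic factors. For $\mu=1$, the gap-entropy conjecture [4] has recently been proved [2, 15]. The lower bounds in these works charge for every arm, including those that would be elites here.

We use the following consequence of [5, Lemma 4.1]. That lemma places the selected means above the $k$-th mean minus a tolerance, and the others below the $(k+1)$-th mean plus the tolerance. We rescale the rewards and take tolerance $w/2$.

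**Fact 2.1.** *For $1\le k<|D|$ and $q\le1/2$, a procedure $\mathrm{Split}(D,k,w,q)$ selects $k$ arms of $D$ using $O(|D|w^{-2}\ln(\min\{k,|D|-k\}/q))$ samples. With probability at least $1-q$, no unselected mean exceeds a selected mean by more than $w$.*

**Streams.** The closest work concerns arms that arrive one at a time [3, 7, 8]. Jin et al. [8] store estimated means, test each newcomer in growing batches against the smallest stored estimate, and require a margin for replacement. They select $\mu$ good arms from a stream of $M$ with $O(M\epsilon^{-2}\ln(\mu/\delta))$ samples. We borrow this design, and testing in levels also appears in [3]. Their guarantee concerns the whole stream, where $\ln\mu$ per arm is necessary. The guarantee of [12] concerns each generation, and we show exactly when this factor can then be avoided.

## 3 THE TALE ALGORITHM

TALE measures each elite precisely and stores the result as a *label*. Offspring are screened cheaply against the smallest label. Every replacement must gain a margin, so expensive measurements are rare.

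### 3.1 Algorithm outline

For $q\le1/4$, let $\mathrm{Est}(i,w,q)$ be the average of $\lceil\ln(2/q)/(2w^2)\rceil$ fresh samples of $i$. Hoeffding's inequality gives
$$\mathbb P\big(|\mathrm{Est}(i,w,q)-f_i|\ge sw\big)\le q^s\qquad(s\ge1).\tag{3}$$
Set $\eta=\epsilon/8$, $R=\lceil\log_2(1/\epsilon)\rceil$, $S=\lceil\epsilon^{-2}\rceil$ and $g_0=S\mu^2$. The first $g_0$ generations form $S$ *epochs* of length $\mu^2$. All later generations form the *last epoch*.

**Labels.** A label drawn in generation $g$ is $v_i=\mathrm{Est}(i,\eta,q_g)$, where
$$q_g=\frac{\delta}{4n^2\mu^2}\quad(g\le g_0),\qquad q_g=\frac{\delta}{4n^2g^2}\quad(g>g_0).$$
Let $b_g$ be its number of samples. The *threshold* $\theta$ is the smallest label in the current elite. To *offer* an offspring is to draw a fresh label for it. If $v_i\ge\theta+3\eta$, the offspring is *admitted* and evicts an elite with label $\theta$. Otherwise the offer is *refused*.

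**Sampling strategy.** A *trial* of offspring $i$ with parameter $q$ has three parts, and ends at the first rejection.

1. *Filter.* For $r=1,\dots,R$, reject if $\mathrm{Est}(i,2^{-r},q\omega_r/2)<\theta-2^{-r}$. The weights $\omega_r$ sum to one and are proportional to $4^r(1+M_r)$, where $M_r$ counts executions of stage $r$ in all earlier trials of the run.
2. *Ladder.* Put $w_j=2^{-j}\eta$. For $j=1,2,\dots$, reject if $\mathrm{Est}(i,w_j,8^{-j}q)<\theta+4\eta+4w_j$. Only the stages that need at most $b_g$ samples are run.
3. *Offer* $i$.

The filter learns which scales are costly, using the add-one weights familiar from universal coding. The ladder lowers its bar from stage to stage, so that no mean is borderline at many stages. Jin et al. randomize their margin for the same purpose.

**Termination criterion.** TALE makes repeated passes over the offspring and stops once the number of admissions is small relative to the number of passes.

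**Algorithm 1: TALE in generation $g$**

```
If g begins an epoch, refresh: draw a new label for every elite
Let K count the admissions made in this generation
for pass ν = 1, 2, ... do
    q ← δ/4 if ν = 1, and q ← 1/4 otherwise
    for each offspring not yet admitted do
        Run a trial with parameter q
        if K = μ then go to Overflow
    if K < 2^(ν−1) then return the elite
Overflow:
    D ← the offspring not yet admitted
    if |D| > μ then D ← Split(D, μ, η, δ/4)
    Offer each member of D, then return the elite
```

## 4 THEORETICAL ANALYSIS

Proposition 4.1 and Theorem 4.2 concern correctness. Theorem 4.3 is the main result, and Theorem 4.4 is its gap-dependent counterpart. Theorem 4.6 treats the two benchmark problems. The proofs are in the Appendix.

### 4.1 Correctness and Sample Complexity

Survivors are chosen on the basis of their samples, so a union bound over $n$ fixed individuals does not apply to them. As a result, the correctness guarantee [12, Theorem 4.1] fails in late generations.

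**Proposition 4.1.** *For $\mu=2$ and $\lambda=1$, there is an environment in which the probability that LUCIE keeps an individual with mean below $f_{(\mu)}-\epsilon$ in generation $g$ tends to $1$ as $g\to\infty$.*

The refreshes and the decreasing $q_g$ protect TALE from this effect.

**Theorem 4.2 (Correctness).** *TALE is $(\epsilon,\delta)$-correct. Moreover, the probability that any generation of the infinite run is incorrect is at most $2\delta\mu/\epsilon^2$.*

Replacing $\delta$ by $\delta\epsilon^2/(2\mu)$ therefore makes the whole run correct with probability at least $1-\delta$.

**Theorem 4.3 (Minimax Sample Complexity).** *For all $\mu,\lambda,G\ge1$, with $\Psi$ as in (1),*
$$\inf_{\text{rules}}\ \sup_{\text{environments}}\mathbb E\,T_G=\Theta(\Psi/\epsilon^2),$$
*where the infimum is over rules that are $(\epsilon,\delta)$-correct in generations $1,\dots,G$. TALE attains this rate simultaneously for all $G\ge\mu/\lambda$. The lower bound holds for Bernoulli environments that ignore the past.*

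The first term of (1) pays for examining everyone. The second pays for finding all good offspring of a generation. The third pays for ensuring that no weak individual hides in the elite. The last two are limited because an elite can improve by $\epsilon$ only $O(\mu/\epsilon)$ times.

For the next result, let $d_i=\max\{\Delta_i,\epsilon\}$, computed in the first generation in which $i$ is present. Define the integer $r_i\ge1$ by $2^{-r_i}<d_i\le2^{1-r_i}$. Summing over the offspring of generations $1,\dots,G$, put
$$B_r=\mathbb E\sum_{i:\,r_i=r}d_i^{-2},\qquad B=\sum_rB_r,\qquad \mathrm{Ent}=\sum_{r:B_r>0}\frac{B_r}B\ln\frac B{B_r}.$$
This is the gap entropy of [4], pooled over the run. It is at most $\ln(R+1)=O(\ln\ln(1/\epsilon))$.

**Theorem 4.4 (Gap-Dependent Sample Complexity).** *Let $A=\lambda\mu^2\epsilon^{-4}L$. In every environment and for every $G$, TALE satisfies*
$$\mathbb E\,T_G=O\big(B(L+\mathrm{Ent})+A\big).$$
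*Conversely, consider any $(\epsilon,\delta)$-correct rule and any Bernoulli environment with means in $[1/4,3/4]$. The number $u_i$ of evaluations of each individual in its first generation satisfies $\mathbb E[d_i^2u_i]=\Omega(L)$.*

Since $B\ge\lambda G$ and $A$ does not depend on $G$, the first term eventually dominates. It contains no sum over elites and no logarithm of a population size. The term $A$ is large, but a hybrid rule avoids paying it in short runs.

**Corollary 4.5.** *Run LUCB with fresh samples and confidence parameter $\delta/2$ in each generation, and start TALE after the first generation that brings the total cost to at least $A$. This rule is $(\epsilon,\delta)$-correct, and $\mathbb E\,T_G=O\big(\mathbb E\sum_{g\le G}H^g\ln(H^g/\delta)\big)$ for every $G$.*

### 4.2 Stochastic OneMax and LeadingOnes

Theorems 4.3 and 4.4 of [12] count generations, and require $\delta=O(1/N)$ and $\delta=O(1/N^2)$ on $N$ bits. We count evaluations and keep $\delta$ constant.

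Let the fitness take values in $\{0,\dots,N\}$, with optimum $N\ge2$. Suppose that mutation improves any parent of fitness $j<N$ with probability at least $s_j\in(0,1]$, and put $F=\sum_{j<N}1/s_j$, as in the fitness-level method [14]. Suppose that the noise $Z$ satisfies $\mathbb E e^{sZ}\le e^{\sigma^2s^2/2}$ for all $s$, with a known $\sigma\ge1$.

By *(1+1) TALE* we mean Algorithm 1 with $\mu=\lambda=1$, applied to the observations divided by $2\sigma$. It uses $\epsilon=1/(16\sigma)$, $\delta=1/4$, a single epoch, and $q_g=1/(2(g+N)^2)$.

**Theorem 4.6.** *Let $T$ be the number of evaluations until the parent of (1+1) TALE is optimal. There is an event $\mathcal E$ of probability at least $1-1/N$ on which the parent's fitness never decreases, and*
$$\mathbb E[T\mathbf 1_{\mathcal E}]=O\big(\sigma^2(F+N\ln F)\big).$$
*With mutation rate $1/N$, this is $O(\sigma^2N\ln N)$ for OneMax and $O(\sigma^2N^2)$ for LeadingOnes.*

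On both problems the noise-free bound is multiplied by $O(\sigma^2)$, without the logarithmic overhead of fixed resampling.

## 5 CONCLUSION

We determined the minimax cost of noisy elitist selection over any number of generations. In long runs, maintaining $\mu$ elites costs no more per generation, up to a constant, than maintaining one.

The upper bounds are cumulative, as they must be, since the first generation is an ordinary bandit problem. They hold both for (2) and for the weaker requirement of [12], whereas the lower bounds use (2). We have not shown that the entropy term in Theorem 4.4 is necessary, and we have not optimized $A$.

## APPENDIX

### A Proof of Proposition 4.1

Use two types of individual. A *steady* one always returns $1/2$, and a *weak* one is Bernoulli with mean $1/4$. Start with two steady elites. Supply a weak offspring if both elites are steady, and a steady offspring otherwise. Every population then has two steady members and one weak member, whose mean is below $f_{(2)}-\epsilon$.

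The length of a generation is bounded deterministically. At a step where LUCIE does not stop, the radii of $h$ and $l$ sum to at least $\epsilon$. So each of the first $t$ steps samples an individual with radius at least $\epsilon/2$. Such an individual has at most $c\ln(et)$ samples, where $c$ depends only on $\epsilon$ and $\delta$. Hence $t\le3c\ln(et)$, and all step indices are at most some $t_{\max}(\epsilon,\delta)$.

Choose $U$ with $\beta(U,t_{\max})\le1/2$. Call a weak individual *lucky* if the first $U$ entries of its sample sequence equal $1$. With at most $U$ samples, a lucky individual has the largest empirical mean, so it is kept and is never $l$. With exactly $U$ samples, its lower bound is at least $1/2$, which exceeds that of any steady individual, so it is not $h$ either. It therefore never receives more than $U$ samples and is never discarded.

Each new weak individual is lucky independently with probability $4^{-U}$. Almost surely, then, some weak individual is kept forever. ∎

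### B Three lemmas on TALE

Let $K_g$ be the number of admissions in generation $g$. Then $K_g\le\min\{2\mu,\lambda\}$. Pass $\nu+1$ starts only if $2^{\nu-1}\le K<\mu$, so the number of passes is at most
$$\min\{\mu,\ 1+K_g,\ 1+2\log_2(1+K_g)\}.\tag{4}$$
A generation thus draws at most $2\mu+\lambda\mu\le n^2$ labels.

Call a label *accurate* if $|v_i-f_i|<\eta$. The sum of $n^2q_g$ over an epoch is at most $\delta/4$, and over the last epoch it is at most $\delta/(4g_0)\le\epsilon^2$. These numbers bound the probability that the epoch contains an inaccurate label. Within an epoch, $\theta$ never decreases.

A trial is a *miss* if $f_i\ge\theta+7\eta$ and the filter or the ladder rejects.

**Lemma B.1.** *Condition on the past at the start of a trial with parameter $q\le1/4$.*

*(a) If $f_i\ge\theta+7\eta$, a miss has probability at most $q$, and admission has probability at least $1/2$.*

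*(b) Given also that the filter is passed, the expected cost of the ladder and the offer is at most $O(\epsilon^{-2}\ln(1/q))+6b_g\,\mathbb P(\text{admission})$.*

*Proof.* Put $y=f_i-\theta$. By (3), ladder stage $j$ rejects with probability at most $8^{-j}q$ if $y\ge4\eta+5w_j$. It is passed with probability at most $8^{-j}q$ if $y\le4\eta+3w_j$.

For (a), the filter rejects with probability at most $q/2$ and the ladder with probability at most $q/7$. An accurate label then leads to admission.

For (b), let $c_j$ be the size of ladder stage $j$, and let $J\ge0$ be the number of stages with $c_j\le b_g$. Regard the offer as step $J+1$. It costs $b_g<c_{J+1}$. Since $c_{j+1}\ge2c_j$, all steps together cost at most $3b_g$.

Let $j^*$ be the least $j\ge1$ with $y\ge4\eta+5w_j$, or $\infty$ if there is none. For $2\le j<j^*$ we have $y<4\eta+5w_j<4\eta+3w_{j-1}$, so step $j$ is reached with probability at most $8^{1-j}$. The steps before $j^*$ therefore have expected cost at most
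$$\sum_{j\ge1}8^{1-j}c_j=O\Big(\epsilon^{-2}\sum_{j\ge1}2^{-j}\big(j+\ln(1/q)\big)\Big)=O(\epsilon^{-2}\ln(1/q)).$$
If step $j^*$ is reached, admission follows with probability at least $1-q/7-q_g\ge1/2$. So that step is reached with probability at most $2\,\mathbb P(\text{admission})$, and the remaining cost is at most $3b_g$. ∎

**Lemma B.2.** *The expected number of admissions in $s$ given consecutive epochs is at most $8\mu/\epsilon+s$.*

*Proof.* Define the *excess* of a label as $(|v_i-f_i|-\eta)_+$. Integrating (3) shows that its conditional mean is at most $\eta q_g$. The expected total excess of an epoch is thus at most $\eta\delta/4$.

An admission raises the sum of the elite's true means by at least $\eta$ minus the excesses of the two labels involved. Each label is involved in at most two admissions, both in its own epoch. The sum of means stays in $[0,\mu]$. Hence $\eta\,\mathbb E[\text{admissions}]\le\mu+s\eta\delta/2$. ∎

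Fix any probability vector $\pi$ on the positive integers, and set
$$\rho_r=2^{r-R-2}+\tfrac16\sum_s\pi_s2^{-|r-s|}\qquad(1\le r\le R).$$
Then $\sum_r\rho_r\le1$. Define the *charge* of a trial as $4^r\ln(1/(q\rho_r))$ for each filter stage $r$ that it executes, plus $\epsilon^{-2}\ln(1/q)$ if it passes the filter. Since $\rho_r\ge2^{r-R-2}$,
$$\text{every charge is }O(\epsilon^{-2}\ln(1/q)).\tag{5}$$

**Lemma B.3.** *Counting generations $1,\dots,G$,*
$$\mathbb E\,T_G=O\Big(\epsilon^{-2}+\mathbb E\Big[\text{charges}+\text{cost of Split}+\sum_gb_gK_g+\text{cost of refreshes}\Big]\Big).$$

*Proof.* Filter stage $r$ costs $O(4^r\ln(1/(q\omega_r)))$. Using the final counts, put $X_r=4^rM_r$ and $W=\sum_r4^r(1+M_r)$. At the $j$-th execution of stage $r$ we have $\omega_r\ge4^rj/W$. From $M!\ge(M/e)^M$ and $\ln(ez)\le z$, on every sample path,
$$\sum_{\text{executions}}4^r\ln\frac1{\omega_r}\le\sum_{r:X_r>0}X_r\ln\frac{eW}{X_r}\le\sum_r\Big(X_r\ln\frac1{\rho_r}+\rho_rW\Big)\le\sum_rX_r\ln\frac e{\rho_r}+O(\epsilon^{-2}).$$
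This accounts for the filters. Summing Lemma B.1(b) by the tower property accounts for the rest of each trial. The offers in an overflow cost at most $\mu b_g\le K_gb_g$. ∎

### C Proof of Theorem 4.2

Fix a generation and let $\theta$ be its final threshold. Suppose that all labels of its epoch are accurate and that its call to Split, if any, succeeds. This fails with probability at most $\delta/2$.

Survivors have means above $\theta-\eta$. Since $8\eta=\epsilon$, it suffices that every discarded mean be below $\theta+7\eta$. An evicted individual has mean below $\theta+\eta$, and one whose offer was refused has mean below $\theta+4\eta$.

Suppose first that the generation overflows. If Split is not called, every discarded individual was evicted or refused. If it is called, either one of the $\mu$ selected offspring is discarded, or they form the elite and one has label $\theta$. In both cases some selected mean is below $\theta+4\eta$, so all unselected means are below $\theta+5\eta$. The generation is correct.

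Suppose next that the generation stops after pass $\nu$ and is incorrect. Rank the offspring by true mean at the start of the generation. Fewer than $2^{\nu-1}$ were admitted, so the best one never admitted has rank at most $2^{\nu-1}$. Its mean is at least $\theta+7\eta$, so all its $\nu$ trials were misses. By Lemma B.1(a) and a union bound over $\nu$ and the rank, this has probability at most
$$\sum_{\nu\ge1}2^{\nu-1}\cdot\frac\delta4\cdot4^{-(\nu-1)}=\frac\delta2.$$
This proves the first claim.

The same argument shows that any incorrect generation requires an inaccurate label, a failure of Split, or a miss in a first pass. Let $\bar K\le8\mu/\epsilon+S+1$ be the expected number of admissions in the infinite run. In expectation there are at most $\bar K$ calls to Split and, by Lemma B.1(a), at most $2\bar K$ trials with $f_i\ge\theta+7\eta$. The total failure probability is therefore at most
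$$\frac\delta4(S+1+3\bar K)\le\delta\Big(S+1+\frac{6\mu}\epsilon\Big)\le\frac{2\delta\mu}{\epsilon^2}.\qquad∎$$

### D Upper bounds

#### D.1 The upper bound in Theorem 4.3

We bound the terms of Lemma B.3, with any $\pi$. Let $K^*=\sum_{g\le G}K_g$. At most $\min\{G,1+G/\mu^2\}$ epochs have begun by generation $G$. Lemma B.2 and $K_g\le\min\{2\mu,\lambda\}$ give $\mathbb EK^*/G\le1+8\kappa$.

*Charges and Split.* Split is called only if $K_g\ge\mu$. By (4), (5) and Fact 2.1, generation $g$ contributes $O(\lambda\epsilon^{-2}(L+\ln(1+K_g)))$. By Jensen's inequality, the expected total is $O(\lambda G\epsilon^{-2}(L+\ln(1+\kappa)))$.

*Admissions.* Since $\ln n\le\ln\mu+\lambda/\mu$,
$$\epsilon^2b_g=O\big(L+\lambda/\mu+\ln\mu+\mathbf 1_{g>g_0}\ln g\big).$$
Multiply by $K_g$ and sum. The first two terms give $O(\lambda GL)$. The third gives
$$\mathbb EK^*\ln\mu=O(\min\{\lambda G,\mu/\epsilon\}\ln\mu+G).$$
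The fourth is present only if $G>g_0\ge(\mu/\epsilon)^2$. By Lemma B.2 for the last epoch, it then gives $O((\mu/\epsilon)\ln G)=O(\sqrt G\ln G)=O(G)$.

*Refreshes.* There are at most $1+G/\mu^2$ refreshes, each costing $O(\epsilon^{-2}(\mu L+\lambda+\mu\ln\mu))$. The refresh of the last epoch costs a further $O(\epsilon^{-2}\mu\ln G)=O(\epsilon^{-2}G)$.

Adding these bounds gives, for every $G$,
$$\epsilon^2\,\mathbb E\,T_G=O\big((\mu+\lambda G)L+\lambda G\ln(1+\kappa)+\min\{\mu+\lambda G,\mu/\epsilon\}\ln\mu\big).\tag{6}$$
This is $O(\Psi)$ when $\lambda G\ge\mu$.

If $\lambda G<\mu$, put $\mu'=\lambda G+1$. Use Split with parameters $\epsilon/2,\delta/2$ to select $\mu-\mu'$ initial elites, and keep these throughout. (Skip this step if $\mu'=\mu$.) Run TALE on the other $\mu'$ places with parameters $\epsilon/2,\delta/2$. By Fact 2.1 and (6), the expected cost is $O(\mu\epsilon^{-2}\ln(\mu'/\delta))=O(\Psi/\epsilon^2)$.

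To check correctness, note that fewer than $\mu'$ individuals are ever discarded. So some unselected initial elite $e$ survives generation $g\le G$. With probability at least $1-\delta$, Split succeeds and TALE's generation $g$ is correct. The means discarded in that generation are then at most $f_e+\epsilon/2$, and the selected means are at least $f_e-\epsilon/2$. Together with TALE's guarantee, this gives (2). ∎

#### D.2 The upper bound in Theorem 4.4

Apply Lemma B.3 with $\pi_r=B_r/B$. By D.1, the first $g_0$ generations contribute $O(\lambda g_0\epsilon^{-2}L)=O(A)$. It remains to treat the last epoch, which has $O(\mu/\epsilon)$ admissions in expectation.

By (4) and (5), passes after the first contribute $O(\lambda\mu\epsilon^{-3})$. Split is called $O(1/\epsilon)$ times in expectation and contributes $O(\lambda\epsilon^{-3}\ln(\mu/\delta))$. Admissions and the refresh contribute $O(z\ln(nG/\delta))$, where $z=\mu\epsilon^{-3}$. Since $z\ln G\le G+z\ln z$ and $G\le B$, these contributions total $O(A+B)$.

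Only the charges of first passes remain. Classify each generation by its state just before the first trial.

*Case 1: some elite label is inaccurate.* For each generation this has probability at most $\epsilon^2$. By (5), the total contribution is $O(\lambda GL)=O(BL)$.

*Case 2: some offspring has mean at least $\theta+7\eta$.* Either an admission precedes its first trial, or Lemma B.1(a) applies to that trial. So the generation has an admission with conditional probability at least $1/2$. There are thus $O(\mu/\epsilon)$ such generations in expectation, contributing $O(\lambda\mu\epsilon^{-3}L)=O(A)$.

*Case 3: neither holds.* All offspring and the lowest-labelled elite have means below $\theta+7\eta$, so $f_{(\mu)}<\theta+7\eta$. If offspring $i$ is among the best $\mu$, then some elite is not, so $f_{(\mu+1)}>\theta-\eta$ and $\Delta_i<\epsilon$. Consequently, $d_i>2\epsilon$ implies
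$$\theta-f_i>\Delta_i-7\eta>d_i/2>2^{-r_i-1}.$$
This remains true as $\theta$ increases. By (3), such an offspring passes each filter stage $r\ge r_i+2$ with probability at most $1/8$. Hence, for $r\le R+1$, it passes all stages before $r$ with probability at most $\min\{1,8^{r_i+2-r}\}$. If $d_i\le2\epsilon$, the same bound is trivial because $R\le r_i+1$.

Since $\ln(1/\rho_r)\le\ln(6/\pi_{r_i})+|r-r_i|$ and $\epsilon^{-2}\le4^R$, the expected charge of the trial is
$$O\Big(\sum_{r\le R+1}\min\{1,8^{r_i+2-r}\}\,4^r\Big(L+\ln\frac1{\pi_{r_i}}+|r-r_i|\Big)\Big)=O\Big(d_i^{-2}\Big(L+\ln\frac1{\pi_{r_i}}\Big)\Big).$$
Summing over offspring and taking expectations gives $O(B(L+\mathrm{Ent}))$. ∎

#### D.3 Proof of Corollary 4.5

With parameter $\delta/2$, all two-sided intervals of LUCB hold with probability at least $1-\delta$, and its stopping test then gives (2). Which method runs in generation $g$ is determined before that generation starts. Conditioning on the history at the switch and applying Theorem 4.2 proves correctness.

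The generations run by LUCB obey the cost bound by [10]. Apply Theorem 4.4 conditionally at the switch. The term $A$ is at most the cost already incurred. Gibbs' inequality gives $B\cdot\mathrm{Ent}\le\sum_rB_r\ln(2r^2)$. Finally, the offspring of generation $g$ satisfy $\sum_i d_i^{-2}\le H^g$ and $r_i^2\le4^{r_i}\le4H^g$. ∎

### E Lower bounds

Write $\mathrm{kl}$ for the Bernoulli relative entropy. We use the standard change-of-measure argument [11, Lemma 1]. By the chain rule, changing one mean from $f_i$ to $f_i'$ at the individual's birth gives relative entropy $\mathbb E[u\,\mathrm{kl}(f_i,f_i')]$ between the two histories, where $u$ counts its samples. By data processing, this is at least $\mathrm{kl}(\mathbb P(E),\mathbb P'(E))$ for every event $E$ of the history. Also, $\mathrm{kl}(x,y)\le10(x-y)^2$ for $y\in[1/8,7/8]$.

#### E.1 The lower bound in Theorem 4.4

Consider the history up to the end of the first generation of $i$. If $i$ is discarded there with probability at least $1/2$, change its mean to $\max\{f_i,f_{(\mu)}\}+2\epsilon$. Discarding it then violates (2). Otherwise change its mean to $\min\{f_i,f_{(\mu+1)}\}-2\epsilon$, so that keeping it violates (2).

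In both cases the mean moves by at most $3d_i$ and stays in $[1/8,7/8]$. An event of probability at least $1/2$ now has probability at most $\delta$. Thus $90\,\mathbb E[d_i^2u_i]\ge\mathrm{kl}(1/2,\delta)=\Omega(L)$. ∎

Taking all means equal to $1/2$ gives the first term of (1).

#### E.2 A posterior lemma

Put $x_j=1/4+2\epsilon j$ for $0\le j\le Q=\lfloor1/(4\epsilon)\rfloor$, and note that $Q\ge1/(5\epsilon)$. In the environments below, individuals are Bernoulli, with means drawn independently in advance from these levels. In a correct generation, no survivor has a lower level than a discarded individual.

Single out $m$ *candidates*. Each is *marked* independently with probability $p\le1/2$, and the marked and unmarked means are two adjacent levels. Let $\Lambda_i$ be the likelihood ratio, marked against unmarked, of the samples of $i$. Given the rule's transcript, the marks are independent with odds $o_i=p\Lambda_i/(1-p)$.

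**Lemma E.1.** *Consider the end of a fixed generation.*

*(a) Let an event $E$ and a set $D$ of $b$ individuals be determined by the transcript. Suppose that, with probability at least $1/2$, $E$ holds and $D$ contains no marked candidate. Then, with probability at least $1/3$, $E$ holds and at most $b/2$ members of $D$ are candidates with $\Lambda_i>6/(pb)$.*

*(b) Let $t\ge1$. If the expected number of candidates with $\Lambda_i\le1/t$ is at least $\alpha m$, then the candidates have received at least $m(\alpha\ln t-\ln2)/(80\epsilon^2)$ samples in expectation.*

*Proof.* (a) The posterior probability that $D$ contains no marked candidate is $Z=\prod(1+o_i)^{-1}\le(1+\sum o_i)^{-1}$, taken over the candidates in $D$. From $\mathbb E[\mathbf 1_EZ]\ge1/2$ we get $\mathbb P(E,\ Z\ge1/4)\ge1/3$. On that event $\sum p\Lambda_i\le3$, which gives the claim.

(b) Let $a_i$ be the probability of $\{\Lambda_i\le1/t\}$ given that $i$ is unmarked. Given that $i$ is marked, the probability is at most $a_i/t$. Hence $\sum_ia_i\ge\alpha m$. By change of measure, the sample count $u$ of $i$ satisfies
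$$40\epsilon^2\,\mathbb E[u\mid i\text{ unmarked}]\ge a_i\ln t-\ln2.$$
Since $\mathbb Eu\ge\frac12\mathbb E[u\mid i\text{ unmarked}]$, summing over $i$ finishes the proof. ∎

#### E.3 The lower bound in Theorem 4.3

It suffices to obtain the second and third terms of (1) separately. In each case we may assume that the argument of the logarithm exceeds a large constant, because otherwise the first term dominates.

Two of the constructions use *phases* of $\ell$ generations. Initial elites have mean $x_0$, and offspring of phase $j$ have mean $x_{j-1}$ or $x_j$. Offspring born after the final phase have mean $x_0$. When analysing a phase, the candidates are its $m=\lambda\ell$ offspring. Different phases have disjoint candidates, so their lower bounds add.

**Second term, for $\lambda G\ge16\mu$.** Put $k=\kappa/100$ and $\ell=\min\{G,\lfloor\mu/(4k)\rfloor\}$. Then $m\ge12\mu$. There are $\lfloor G/\ell\rfloor\le\max\{1,8kG/\mu\}\le Q$ complete phases, covering at least $G/2$ generations. In phase $j$, mark with probability $p=k/\lambda$ and give marked candidates the *higher* mean $x_j$.

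By Markov's inequality, a phase has at most $\mu$ marked candidates with probability at least $3/4$. In that case a correct generation of the phase discards none of them. So Lemma E.1(a) applies to the $\lambda$ individuals discarded in each generation. In expectation, at least $\lambda/6$ of them are non-candidates or have $\Lambda_i\le6/k$.

The discarded sets are disjoint, they contain at most $\mu$ non-candidates in total, and $\Lambda_i$ is frozen once $i$ is discarded. At the end of the phase, the expected number of candidates with $\Lambda_i\le6/k$ is therefore at least $m/6-\mu\ge m/12$. Lemma E.1(b) gives $\Omega(m\epsilon^{-2}\ln\kappa)$ per phase, and $\Omega(\lambda G\epsilon^{-2}\ln\kappa)$ in total.

**Third term, for $\lambda G\ge16\mu$.** If $\lambda\ge\mu$, concavity of the logarithm gives
$$\lambda G\ln(1+\kappa)\ge\lambda\min\{G,1/\epsilon\}\ln(1+\mu),$$
so the second term already dominates the third.

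Let $\lambda<\mu$ and $\ell=\lceil8\mu/\lambda\rceil$, so that $8\mu\le m\le9\mu$. Use $\min\{\lfloor G/\ell\rfloor,Q\}=\Omega(\min\{\lambda G/\mu,1/\epsilon\})$ phases. In phase $j$, mark with probability $p=1/8$ and give marked candidates the *lower* mean $x_{j-1}$.

In expectation, at most $\mu+m/8\le m/4$ individuals below $x_j$ are present during the phase. So, in expectation, at most $\ell/4$ generations discard only such individuals. Some fixed generation of the phase therefore discards an individual of mean $x_j$ with probability at least $3/4$. With probability at least $1/2$ this happens and the generation is correct, and then all survivors are unmarked candidates.

Apply Lemma E.1(a) to the survivors, with $E$ the event that all are candidates. In expectation, at least $\mu/6\ge m/54$ candidates have $\Lambda_i\le48/\mu$. Part (b) gives $\Omega(\mu\epsilon^{-2}\ln\mu)$ per phase, and $\Omega(\min\{\lambda G,\mu/\epsilon\}\epsilon^{-2}\ln\mu)$ in total.

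**Both terms, for $\lambda G<16\mu$.** Both terms are $O(\mu\ln(1+\lambda G))$. Let all $m=\mu+\lambda G\le17\mu$ individuals be candidates, with $p=\lambda G/(4m)$, marked mean $x_0$ and unmarked mean $x_1$. The expected number of marks is $\lambda G/4$. As above, in some fixed generation all survivors are unmarked with probability at least $1/2$.

By Lemma E.1(a), in expectation at least $\mu/6\ge m/102$ candidates have $\Lambda_i\le6/(p\mu)\le408/(\lambda G)$. Part (b) gives $\Omega(\mu\epsilon^{-2}\ln(\lambda G))$. ∎

### F Proof of Theorem 4.6

The rescaled observations satisfy (3). This is the only property of the samples used in Lemmas B.1 and B.3, whose proofs also apply up to a stopping generation. Distinct rescaled fitness values differ by at least $8\epsilon$.

Each generation has one trial and at most two labels, and Split is never called. Let $\mathcal E$ be the event that all labels are accurate. Then $\mathbb P(\mathcal E^c)\le\sum_{g\ge1}(g+N)^{-2}\le1/N$.

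Let $\tau$ be the first generation by whose end the parent is optimal or an inaccurate label has been drawn. While labels are accurate, each admission strictly increases the true fitness. So there are at most $N+1$ admissions up to $\tau$. Also, an improving offspring has $f_i\ge\theta-\eta+8\epsilon\ge\theta+7\eta$, and is admitted with probability at least $1/2$. The expected number of generations spent at level $j$ is thus at most $2/s_j$, and $\mathbb E\tau\le2F+1$.

We have $b_g=O(\sigma^2\ln(g+N))$ and $F\ge N$. By Lemma B.3, (5) and Jensen's inequality, the expected cost up to $\tau$ is
$$O\big(\sigma^2(\mathbb E\tau+N\,\mathbb E\ln(\tau+N))\big)=O\big(\sigma^2(F+N\ln F)\big).$$
On $\mathcal E$, this cost is at least $T$. Finally, one may take $s_j=(N-j)/(eN)$ for OneMax and $s_j=1/(eN)$ for LeadingOnes. ∎
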